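# How Much Structure Does a Permutation Test Need? The Price of Distribution-Free Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for an anomalous region are often calibrated by permutation. For intervals in a fixed exponential family this is known to cost nothing to first order, whereas for unstructured sets it leaves no power at all. We determine which classes of sets have enough structure, with no assumption on the null or anomalous distributions. The answer depends on the number $m$ of random points of the anomalous set needed to distinguish them from random points of the whole domain. We show in finite samples that permutation calibration divides the oracle's error exponent (capped at the size of the set) by at most a constant times $m$, and that this order is optimal for every class. For sets of growing size, permutation tests therefore detect everything the oracle detects if and only if $m$ stays bounded. For intervals of length $2\le k=o(N)$ among $N$ observations we find the exact worst-case relation between the two power functions. The largest loss of power at level $\alpha$ is $(1-\alpha)(1-1/k)^{k-1}+o(1)$, which tends to $(1-\alpha)/e$ for long intervals.

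## 1 Introduction

A permutation test asks whether the observed values are arranged in an unusual way. It ignores whether the values are unusual in themselves. This makes it valid under an unknown null distribution, and it also makes its power depend on the geometry of the anomaly.

Consider daily counts of a disease that normally never occurs. An analyst who knows this raises the alarm at the first case. An analyst who permutes the counts needs two cases close in time. If outbreaks could have more complicated shapes, the second analyst would need more cases. We show that this example is the worst one, among all pairs of distributions.

Our starting point is the paper of Arias-Castro, Castro, Tánczos and Wang (2018). They prove that the permutation scan attains the first-order oracle threshold in a fixed natural exponential family, for intervals of length $o(N)$ and much larger than $(\log N)^3$. They also point out that permutation is useless for the class of all sets of a given size, so that some structure is required. They do not ask how much.

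Positive results are available for rectangles with binary data (Walther, 2010), for submatrices (Arias-Castro and Liu, 2017) and for data streams (Stoepker et al., 2024). Walther and Perry (2022) study scale-dependent calibration. The general theory of the power of permutation tests, from Hoeffding (1952) to Kim et al. (2022) and Dobriban (2022), gives sufficient conditions for consistency or optimality. We know of no earlier necessary and sufficient condition on the class of sets, and of no comparison with the oracle that is uniform over all distributions.

### 1.1 General setting

Let $\mathcal V$ be a set of $N$ sites and $\mathbb S$ a nonempty class of subsets of size $k$, where $1\le k\le N/2$. Put $\varepsilon=k/N$. A *model* is any pair $(F,G)$ of distributions on a common measurable space. We observe independent variables $(X_v:v\in\mathcal V)$. Under $P_0=F^N$ they all have law $F$. Under $P_S$ they have law $G$ on $S$ and law $F$ elsewhere. The Gaussian case is the combinatorial testing problem of Addario-Berry et al. (2010).

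Tests take values in $[0,1]$, and $Q\phi$ denotes the expectation of $\phi$ under $Q$. The oracle's type II error and risk are
$$
\beta^{\rm or}(\alpha)=\inf_{P_0\phi\le\alpha}\ \max_{S\in\mathbb S}P_S(1-\phi),\qquad R^{\rm or}=\inf_{\alpha\in[0,1]}\{\alpha+\beta^{\rm or}(\alpha)\}.
$$

### 1.2 Calibration by permutation

Let $\bar\phi(x)$ be the average of $\phi$ over all permutations of the coordinates of $x$. We call $\phi$ a *permutation test of level $\alpha$* if $\bar\phi\le\alpha$ everywhere. Rejecting when a permutation P-value is at most $\alpha$ gives such a test. Define $\beta^{\rm perm}(\alpha)$ and $R^{\rm perm}$ as above, with this constraint in place of $P_0\phi\le\alpha$. For lower bounds we also use
$$
R^{\rm iid}=\inf_\phi\Big\{\sup_H H^N\phi+\max_{S\in\mathbb S}P_S(1-\phi)\Big\},
$$
where $H$ ranges over all distributions. Clearly $R^{\rm or}\le R^{\rm iid}\le R^{\rm perm}$.

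As in Lehmann and Stein (1949), the statistic may be chosen with $(F,G)$ in mind, but the level must hold whatever the true null distribution is. This isolates the cost of calibration. For example, suppose that $G\ll F$ and that the symmetries of $\mathbb S$ act transitively on it. Then both optimal tests reject for large values of $\sum_{S\in\mathbb S}\prod_{v\in S}\frac{dG}{dF}(X_v)$, and they differ only in how the critical value is set.

### 1.3 Measuring structure

Let $U_j(W)$ be the uniform distribution on the $j$-subsets of $W$. For $0\le j\le k$ define
$$
r_j=\inf_\psi\Big\{U_j(\mathcal V)\psi+\max_{S\in\mathbb S}U_j(S)(1-\psi)\Big\},
$$
where $\psi$ ranges over tests based on a $j$-subset. The *sampling number* of the class is
$$
m=m(\mathbb S)=\min\{j\le k:\ r_j\le 1/2\},
$$
with $m=k+1$ if there is no such $j$. It does not involve $F$ or $G$.

Let $\gamma_j$ be the fraction of $j$-subsets of $\mathcal V$ that lie in some member of $\mathbb S$. Rejecting on those subsets shows that $r_j\le\gamma_j$.

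**Contribution 1:** *For every class, the worst-case cost of permutation calibration is a factor of order $m$ in the error exponent (Theorem 1 and Proposition 1). This identifies the classes for which consistency is never lost (Corollary 1).*

**Contribution 2:** *For intervals, lines and similar classes, we determine the worst-case power of permutation calibration exactly, as a function of the oracle's power (Theorem 2).*

### 1.4 Content and notation

Section 2 treats the rare-disease example, which supplies all the lower bounds. Section 3 deals with general classes and Section 4 with the exact loss of power. Section 5 is a discussion, and the remaining proofs are in Section 6.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Limits are taken as $N\to\infty$, and $k$, $\mathbb S$, $F$ and $G$ may all depend on $N$.

## 2 When the anomalies are rare outliers

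The *outlier model* is $F=\delta_0$, $G={\rm Ber}(\lambda)$. Under $P_S$ the number of ones is $J\sim{\rm Bin}(k,\lambda)$, and given $J$ their positions have law $U_J(S)$. The oracle rejects when it sees a one, and with probability $\alpha$ otherwise. Thus
$$
\beta^{\rm or}(\alpha)=(1-\alpha)(1-\lambda)^k. \tag{1}
$$

Let $\phi$ be a permutation test of level $\alpha$, and let $j\le k$ satisfy $\mathbb P(J\le j)>0$. Define a test $\psi$ on $j$-subsets as follows. Draw $J$ conditioned on $J\le j$, keep $J$ of the $j$ points at random, and apply $\phi$ to their indicator. Then $U_j(\mathcal V)\psi\le\alpha$, so $U_j(S)(1-\psi)\ge r_j-\alpha$ for some $S\in\mathbb S$. The left side is the type II error of $\phi$ given $J\le j$. Hence
$$
\beta^{\rm perm}(\alpha)\ge(r_j-\alpha)\,\mathbb P(J\le j). \tag{2}
$$
A similar argument applies to every distribution-free test.

**Proposition 1.** *Let $0<\mu\le k$. In the outlier model with $\lambda=\mu/k$,*
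$$
R^{\rm or}\le e^{-\mu}\qquad\text{and}\qquad R^{\rm iid}\ge1-9(\mu/m)^{1/3}.
$$

*Remark 1.* The degeneracy of $F$ is not essential. Take $F=\mathcal N(0,1)$ and $G=(1-\lambda)F+\lambda\mathcal N(a,1)$. These data can be simulated coordinatewise from the outlier model, so the lower bounds on $\beta^{\rm perm}$ and $R^{\rm iid}$ persist. The oracle's error tends to (1) as $a\to\infty$.

## 3 General classes of anomalies

Our first theorem says that no model is substantially worse than the outlier model.

**Theorem 1.** *For every $N$, every class $\mathbb S$ and every model $(F,G)$,*
$$
R^{\rm perm}\le C\exp\Big(-\frac{c}{m}\min\Big\{\log\frac1{R^{\rm or}},\,k\Big\}\Big).
$$

The factor $1/m$ has the right order for each individual class. Indeed, Proposition 1 with $\mu=m/18^3$ gives a model in which $R^{\rm or}\le e^{-m/18^3}$ and $R^{\rm iid}\ge1/2$. Some cap on the exponent is also needed, since the outlier model with $\lambda=1$ has $R^{\rm or}=0<R^{\rm perm}$.

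Taking $\mu=\sqrt m$ in Proposition 1 yields a dichotomy.

**Corollary 1.** *Suppose $k\to\infty$.*

1. *If $m$ is bounded, every sequence of models with $R^{\rm or}\to0$ has $R^{\rm perm}\to0$.*
2. *If $m\to\infty$, some sequence of models has $R^{\rm or}\to0$ and $R^{\rm iid}\to1$.*

*Consequently, permutation tests are consistent whenever the oracle is if and only if $m$ is bounded.*

The first part requires no increase in signal strength, no moment condition and no knowledge of where the detection boundary lies. The criterion is often easy to check.

**Proposition 2.**

1. *If $\mathbb S$ has VC dimension at most $\nu\ge1$, then $m\le C\nu$.*
2. *For the $a\times a$ submatrices of an $n\times n$ array, $m\ge\sqrt{a/2}$.*
3. *For the connected subsets of size $k$ of the $n\times n$ grid, $c\sqrt{k/n}\le m\le C(1+k/n)^2$.*

So consistency is never lost for intervals, rectangles or ellipsoids of growing size in fixed dimension. It can be lost completely for growing submatrices. For connected clusters of arbitrary shape and growing size in the plane, it is always preserved exactly when $k=O(\sqrt N)$.

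The proof of Theorem 1 splits according to how much evidence the unordered values carry. If they carry little, a censored version of the oracle's test survives calibration. If they carry a lot, the oracle's test may be symmetric and hence useless. In that case we show that the arrangement of the values is at least as informative, in Hellinger affinity, as in an outlier model with many outliers.

## 4 The exact loss of power

One point of a short interval says almost nothing about the class, while two points are conclusive. When such a jump occurs between $d$ and $d+1$ points, the outlier model is exactly extremal. For $k>d$, define $h_{k,d}:[0,1]\to[0,1]$ by
$$
h_{k,d}\big((1-\lambda)^k\big)=\mathbb P\big({\rm Bin}(k,\lambda)\le d\big),\qquad\lambda\in[0,1].
$$

**Theorem 2.** *Fix an integer $d\ge1$ and $\alpha\in(0,1)$. Suppose $k>d$ and $\gamma_{d+1}\to0$. Then, uniformly over all models,*
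$$
\frac{\beta^{\rm perm}(\alpha)}{1-\alpha}\le h_{k,d}\Big(\frac{\beta^{\rm or}(\alpha)}{1-\alpha}\Big)+o(1). \tag{3}
$$
*If also $r_d\to1$, the outlier models attain equality up to $o(1)$ for every value of $\beta^{\rm or}(\alpha)\in[0,1-\alpha]$, and*
$$
\sup_{F,G}\big\{\beta^{\rm perm}(\alpha)-\beta^{\rm or}(\alpha)\big\}=(1-\alpha)\max_\lambda\mathbb P\big(1\le{\rm Bin}(k,\lambda)\le d\big)+o(1).
$$

Here $k$ may stay bounded. For intervals of length $k$ we have $\gamma_2\le2k/N$. The uniform prior on $\lfloor N/k\rfloor$ disjoint intervals gives $r_1\ge1-k/N$. So Theorem 2 applies with $d=1$.

**Corollary 2.** *For the intervals of length $k$ in $\{1,\dots,N\}$, with $2\le k=o(N)$,*
$$
\sup_{F,G}\big\{\beta^{\rm perm}(\alpha)-\beta^{\rm or}(\alpha)\big\}=(1-\alpha)(1-1/k)^{k-1}+o(1).
$$

As $k\to\infty$, the curve in (3) tends to $u\mapsto u+u\log(1/u)$. For every $k\ge2$ we have $h_{k,1}(u)\le u+\sqrt u\log(1/u)$. Thus, even for intervals of length two, the best permutation test has power tending to one whenever the oracle does.

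*Example 1.* For lines in the affine plane over $\mathbb F_q$ we have $r_2=1$ and $\gamma_3=(q-2)/(q^2-2)$. The worst-case loss tends to $(1-\alpha)(1+\sqrt2)e^{-\sqrt2}\approx0.587(1-\alpha)$.

## 5 Discussion

We have compared the best permutation test with the best test that knows the null distribution. The worst case is governed by a noiseless question about the class, namely how many points of the anomalous set reveal its structure.

*Choice of statistic.* Our tests are valid under every exchangeable null, but they are tuned to $(F,G)$ and $k$. The permutation scan of Arias-Castro et al. (2018) adapts to the length and amplitude within its exponential model, so their theorem is not a special case of ours. Several candidate models or sizes can be combined by Bonferroni's method, in which case the bounds of Theorem 1 add up.

*Computation.* The results concern statistical power. We make no claim that the tests can be computed efficiently for a general class.

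*Other classes.* When $r_j$ decreases gradually, Theorem 1 gives the order of the cost, but we do not know the exact worst-case loss of power.

## 6 Proofs

### 6.1 Preliminaries

Write $P_\pi=\sum_S\pi(S)P_S$ for a prior $\pi$ on $\mathbb S$. Write $\bar P$ for the average of $P_S$ over *all* $k$-subsets of $\mathcal V$. We use four elementary facts.

(a) Applying one Markov kernel independently to each coordinate, and then a permutation test, gives a permutation test of the same level.

(b) A test of level $\alpha+o(1)$ can be multiplied by $1-o(1)$ to have level $\alpha$. This changes its power by $o(1)$.

(c) The error vectors attainable by a convex set of tests form a convex subset of $\mathbb R^{\mathbb S}$. By the minimax theorem, the minimax error is therefore the largest Bayes error over $\pi$.

(d) For any test $\phi$ and $a>0$, the test $\phi\,\mathbb 1\{\bar\phi\le a\}$ is a permutation test of level $a$. Since $P_S\bar\phi=\bar P\phi$, Markov's inequality gives $P_S(\bar\phi>a)\le\bar P\phi/a$. Optimizing over $a$,
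$$
R^{\rm perm}\le\max_{S\in\mathbb S}P_S(1-\phi)+2\sqrt{\bar P\phi}. \tag{4}
$$

*The mixture null.* Put
$$
M_t=(1-t)F+tG,\qquad M=M_\varepsilon,\qquad z=\varepsilon\,\frac{d(G-F)}{dM}.
$$
Then $dM_t/dM=1+(t/\varepsilon-1)z$. In particular $dF/dM=1-z$, and $-\varepsilon/(1-\varepsilon)\le z\le1$, so that $|z|\le1$. Define
$$
I(y)=N\,\mathbb E_M\min(yz^2,|z|),\qquad D=I(1)=N\,\mathbb E_Mz^2 .
$$
The function $I$ is nondecreasing, $I(y)/y$ is nonincreasing, and $I\le N\mathbb E_M|z|\le2k$. Let $R^{\rm mix}$ be the minimax risk for testing $M^N$ against $\{P_S:S\in\mathbb S\}$. By (c),
$$
R^{\rm mix}=\max_\pi\{1-{\rm TV}(P_\pi,M^N)\}.
$$

*Censoring.* For $0<\delta\le1/2$, let $B=\{z>\delta\}$, $b=F(B)$ and $\lambda=G(B)$. Note that $b\le M(B)\le\lambda$. When $\lambda<1$, put
$$
F_1=F(\cdot\mid B^c),\qquad G_1=G(\cdot\mid B^c),\qquad F_2=(1-b)F_1+bG_1 .
$$
To *censor* the data is to replace each observation in $B$ by a fresh draw from $G_1$. This turns the model $(F,G)$ into $(F_2,G_1)$. On $B^c$,
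$$
\frac{dG_1}{dF_1}=\frac{1-b}{1-\lambda}\Big(1+\frac z{\varepsilon(1-z)}\Big). \tag{5}
$$
Let $\chi=\chi^2(G_1\|F_1)$, which is the variance of (5) under $F_1$. Bound the variance of $z/(1-z)$ by its second moment and use $1-z\ge1/2$ on $B^c$. This gives
$$
N\varepsilon^2\chi\le\frac{2}{(1-\lambda)^2}\,N\,\mathbb E_M[z^2;\,z\le\delta]. \tag{6}
$$

*Overlaps.* If $S$ and $S'$ are independent uniform $k$-subsets of $\mathcal V$ and $x\ge0$, then
$$
\mathbb E(1+x)^{|S\cap S'|}=\sum_{j=0}^k\binom kj\frac{\binom kj}{\binom Nj}x^j\le(1+\varepsilon x)^k\le e^{N\varepsilon^2x}. \tag{7}
$$

### 6.2 Proof of Proposition 1

We first show that repetition improves a test, even though the points are sampled without replacement.

**Lemma 1.** *If $\ell j\le k$, then $r_{\ell j}\le2\exp\{-\ell(1-r_j)^2/4\}$.*

*Proof.* Let $W$ be a set with $|W|\ge\ell j$, and let $\sigma$ be a uniform bijection from $\{1,\dots,|W|\}$ to $W$. Fix disjoint blocks $Q_1,\dots,Q_\ell$ of $j$ positions and put $A_i=\sigma(Q_i)$. If $f_i>0$ depends only on $A_i$, then
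$$
\mathbb E\prod_i\sqrt{f_i}\le\prod_i\sqrt{\mathbb Ef_i}. \tag{8}
$$
This is a Brascamp–Lieb inequality on the symmetric group (Carlen et al., 2006; Barthe et al., 2011), and we recall their short argument.

Let $\mathcal Lf(\sigma)=\sum_\tau\{f(\sigma\tau)-f(\sigma)\}$, the sum being over transpositions. These form a conjugacy class, so $\mathcal L$ commutes with right translations. Hence $f_{i,t}=e^{t\mathcal L}f_i$ still depends only on $A_i$. Put $\Pi_t=\prod_i\sqrt{f_{i,t}}$ and $a_{i,\tau}=\{f_{i,t}(\sigma\tau)/f_{i,t}(\sigma)\}^{1/2}$. For each $\tau$, at most two of the $a_{i,\tau}$ differ from one. Therefore
$$
\partial_t\Pi_t=\Pi_t\sum_\tau\sum_i\frac{a_{i,\tau}^2-1}2\ge\Pi_t\sum_\tau\Big(\prod_ia_{i,\tau}-1\Big)=\mathcal L\Pi_t .
$$
The right side has mean zero, so $\mathbb E\Pi_t$ is nondecreasing. Letting $t\to\infty$ proves (8).

Now let $\psi$ attain $r_j$ and put $g=1-r_j$. Then $U_j(S)\psi\ge U_j(\mathcal V)\psi+g$ for all $S\in\mathbb S$. By (8) and Hoeffding's lemma, for every real $s$,
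$$
\mathbb E\exp\Big\{s\sum_i\big(\psi(A_i)-U_j(W)\psi\big)\Big\}\le e^{\ell s^2/4}.
$$
Given $\ell j$ points, split them at random into $\ell$ blocks of size $j$. Reject if the average of $\psi$ over the blocks is at least $U_j(\mathcal V)\psi+g/2$. Taking $s=\pm g$ bounds each error by $e^{-\ell g^2/4}$. ∎

For $1\le j<m$, take $\ell=\lfloor(m-1)/j\rfloor\ge m/(2j)$. Since $r_{\ell j}>1/2$, Lemma 1 gives $(1-r_j)^2\le(8\log4)j/m$. So
$$
1-r_j\le4\sqrt{j/m}\qquad(0\le j<m). \tag{9}
$$

We turn to the proposition. The bound on $R^{\rm or}$ follows from (1). For the other bound we may assume $\mu<m$. Put $j=\lfloor\mu^{2/3}m^{1/3}\rfloor<m$.

Given any test $\phi$, define $\psi$ on $j$-subsets as follows. Draw $J\sim{\rm Bin}(k,\mu/k)$. If $J>j$, accept. Otherwise apply $\phi$ to the indicator of $J$ of the points, chosen at random. Then $U_j(\mathcal V)\psi\le\bar P\phi$, and so
$$
r_j\le\bar P\phi+\max_SP_S(1-\phi)+\mathbb P(J>j).
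$$
Let $H={\rm Ber}(\mu/N)$. Under both $\bar P$ and $H^N$, the set of ones is uniform given its size. The bound ${\rm TV}({\rm Bin}(n,p),{\rm Poi}(np))\le p$ of Barbour and Hall (1984) therefore gives
$$
\bar P\phi\le H^N\phi+2\mu/k\le H^N\phi+4\mu/m.
$$
Markov's inequality gives $\mathbb P(J>j)\le(\mu/m)^{1/3}$, and (9) gives $1-r_j\le4(\mu/m)^{1/3}$. The three error terms sum to at most $9(\mu/m)^{1/3}$. ∎

### 6.3 Proof of Theorem 1

Let $\rho(P,Q)=\int\sqrt{dP\,dQ}$ denote the Hellinger affinity. The next lemma is proved one coordinate at a time, like the tensorization of the less-noisy order in Polyanskiy and Wu (2017). They use erasure channels to bound information from above. We will use the comparison to bound it from below.

**Lemma 2.** *Suppose that two models $(F,G)$ and $(F',G')$ satisfy $\rho(M_t,M)\le\rho(M'_t,M')$ for all $t\in[0,1]$. Then*
$$
R^{\rm mix}(F,G)\le\sqrt{2R^{\rm mix}(F',G')}.
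$$

*Proof.* Fix $\pi$. Switch the sites from the first model to the second one at a time, in both $P_\pi$ and the product null. When site $v$ is switched, let $Y$ denote the observations at the other sites. Let $Q$ be the null law of $Y$, and let $L$ be the density with respect to $Q$ of its law under the prior. Put $t(Y)=\mathbb P(v\in S\mid Y)$. None of these depends on the model used at $v$.

Before the switch, the conditional law of $X_v$ given $Y$ is $M_{t(Y)}$ under the prior and $M$ under the null. The affinity of the two joint laws is thus
$$
\mathbb E_Q\big[\sqrt{L(Y)}\,\rho(M_{t(Y)},M)\big].
$$
After the switch it is the same expression with primes, which is at least as large. Hence $\rho(P_\pi,M^N)\le\rho(P'_\pi,M'^N)$. We conclude using $1-{\rm TV}\le\rho\le\sqrt{2(1-{\rm TV})}$. ∎

Next we pass from the mixture null to permutation tests. Comparisons of $\bar P$ with $M^N$ were developed by Tang and Polyanskiy (2023), whose anti-concentration approach we follow, and by Han and Niles-Weed (2024).

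**Lemma 3.** *Let $F^\circ=(F+M)/2$ and $G^\circ=(G+M)/2$. Then*
$$
R^{\rm perm}(F,G)\le C\sqrt{R^{\rm mix}(F^\circ,G^\circ)}.
$$

*Proof.* The new model is obtained by replacing each observation, with probability $1/2$, by a draw from $M$. Its mixture null is still $M^N$. By (a) and (4), it suffices to prove that $\bar P^\circ\le CM^N$.

Let $\xi_v$ be independent ${\rm Ber}(\varepsilon)$ variables. Draw $X_v$ from $G^\circ$ if $\xi_v=1$ and from $F^\circ$ otherwise. Then $X\sim M^N$, and $\bar P^\circ$ is the law of $X$ given $\sum_v\xi_v=k$. By Bayes' formula,
$$
\frac{d\bar P^\circ}{dM^N}(X)=\frac{\mathbb P(\sum_v\xi_v=k\mid X)}{\mathbb P(\sum_v\xi_v=k)}.
$$
The denominator is at least $c/\sqrt k$ by Stirling's formula.

Given $X$, the $\xi_v$ are independent Bernoulli variables. The mean $q_v$ of $\xi_v$ is the average of $\varepsilon$ and $\varepsilon\frac{dG}{dM}(X_v)\in[0,1]$. By concavity, $q_v(1-q_v)\ge\varepsilon(1-\varepsilon)/2\ge\varepsilon/4$. Since $|1-q+qe^{i\theta}|\le e^{-q(1-q)(1-\cos\theta)}$, Fourier inversion bounds the numerator by
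$$
\frac1{2\pi}\int_{-\pi}^\pi e^{-k(1-\cos\theta)/4}\,d\theta\le\frac C{\sqrt k}.
$$
This proves the claim. ∎

Together, the two lemmas reduce an arbitrary model to a binary one.

**Lemma 4.** *Let $y\ge1$ and $0<\mu\le I(y)/48$, with $\mu y\le N/2$. Put*
$$
F'={\rm Ber}\Big(\frac{\mu(y-1)}N\Big),\qquad G'={\rm Ber}\Big(\frac{\mu(y-1)}N+\frac\mu k\Big),
$$
*so that $M'={\rm Ber}(\mu y/N)$. Then $R^{\rm perm}(F,G)\le C\,R^{\rm mix}(F',G')^{1/4}$.*

*Proof.* Since $\mu\le k/24$, the binary model is well defined. For $w\ge-1$,
$$
\tfrac16\min(w^2,|w|)\le(\sqrt{1+w}-1)^2\le\min(w^2,|w|).
$$
So in any model, with $s=|t/\varepsilon-1|$,
$$
\tfrac16\,sI(s)\le2N\{1-\rho(M_t,M)\}\le sI(s). \tag{10}
$$
In the binary model, $N\mathbb E_{M'}|z'|=2\mu$ and
$$
N\mathbb E_{M'}z'^2=\frac\mu y+\frac{\mu^2}{N-\mu y}\le\frac{2\mu}y.
$$
Thus $I'(s)\le2\mu\min(1,s/y)$, where $I'$ is the function $I$ of the binary model. In the model of Lemma 3 we have $z^\circ=z/2$, so
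$$
I^\circ(s)\ge\tfrac14I(s)\ge\tfrac14I(y)\min(1,s/y)\ge6I'(s).
$$
By (10), Lemma 2 applies to $(F^\circ,G^\circ)$ and $(F',G')$. Lemma 3 finishes the proof. ∎

We now prove the theorem.

*Step 1: A bound that improves with $D$.* We claim that
$$
R^{\rm perm}\le Ce^{-cD/m}. \tag{11}
$$
Assume $D>0$, and apply Lemma 4 with $y=1$ and $\mu=D/48$. The binary model is then the outlier model, and its mixture null is ${\rm Ber}(\mu/N)^N$.

Let $\ell=\lfloor\mu/(2m)\rfloor$. If there are fewer than $\ell m$ ones, accept. Otherwise pick $\ell m$ of them at random and apply the test attaining $r_{\ell m}$. By Lemma 1 and Chernoff's bound,
$$
R^{\rm mix}(F',G')\le2e^{-\ell/16}+e^{-\mu/8},
$$
which is trivially true when $\ell=0$. This proves (11).

*Step 2: A bound for small $D$.* We claim that
$$
R^{\rm perm}\le3e^{5D}(R^{\rm or})^{1/4}\qquad\text{if }D\le k/8. \tag{12}
$$
Censor with $\delta=1/2$. Markov's inequality gives $M(B)\le4D/N$. Also $\varepsilon\lambda\le M(B)$ and $b\le M(B)/2$. Together with (6), these yield
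$$
k\lambda\le4D,\qquad\lambda\le\tfrac12,\qquad Nb\le2D,\qquad b\le\varepsilon/4,\qquad N\varepsilon^2\chi\le8D.
$$
Let $P^*_S$ and $\bar P^*$ denote the laws in the censored model. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
$$
P_S\Big[\Big(\frac{dP^*_S}{dP_S}\Big)^2\Big]=(1-\lambda)^{-k}\Big(\frac{1+b^2\chi}{1-b}\Big)^{N-k}\le e^{8D+D/2+4D}\le e^{20D}.
$$

Put $w=dG_1/dF_1-1$. The density of $P^*_S$ with respect to $F_1^N$ is
$$
\prod_{v\in S}(1+w(X_v))\prod_{v\notin S}(1+bw(X_v)).
$$
The inner product in $L^2(F_1^N)$ of the densities for $S$ and $S'$ is at most $(1+\chi)^{|S\cap S'|}e^{2kb\chi+Nb^2\chi}$. By (7),
$$
P_0\Big[\Big(\frac{d\bar P^*}{dP_0}\Big)^2\Big]\le(1-b)^{-N}e^{N(\varepsilon+b)^2\chi}\le e^{4D+25D/2}\le e^{20D}.
$$

Let $\phi$ have oracle risk $R=P_0\phi+\max_SP_S(1-\phi)$. By Cauchy–Schwarz, both $P^*_S(1-\phi)$ and $\bar P^*\phi$ are at most $x=e^{10D}\sqrt R$. By (a) and (4),
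$$
R^{\rm perm}\le\min(1,\,x+2\sqrt x)\le3\sqrt x.
$$
Taking the infimum over $\phi$ proves (12).

*Step 3: Conclusion.* Let $\Lambda=\min\{\log(1/R^{\rm or}),k\}$. If $D\le\Lambda/40$, then (12) gives $R^{\rm perm}\le3e^{-\Lambda/8}$. Otherwise (11) gives $R^{\rm perm}\le Ce^{-c\Lambda/m}$. ∎

### 6.4 Proof of Theorem 2

We first show that nothing is lost when the unordered values are uninformative.

**Lemma 5.** *Suppose $\chi^2(G\|F)<\infty$, and put $\eta=(\exp\{N\varepsilon^2\chi^2(G\|F)\}-1)^{1/2}$. For every $\alpha\in(0,1)$ and every integer $n\ge1$,*
$$
\beta^{\rm perm}(\alpha)\le\beta^{\rm or}(\alpha)+2/n+(n+2)\eta.
$$

*Proof.* Fix $\pi$ and let $L=dP_\pi/dP_0$. All moments below are under $P_0$. The permutation average of $L$ is $\bar L=d\bar P/dP_0$, and ${\rm Var}\,\bar L\le\eta^2$ by (7).

Let $\Psi(t)$ be the permutation average of $\min(L,t)$. Then $\bar L-\Psi(t)$ is the permutation average of $(L-t)_+$. Both are nondecreasing functions of the independent variables $\frac{dG}{dF}(X_v)$, so their covariance is nonnegative by Harris's inequality. As their sum is $\bar L$,
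$$
{\rm Var}\,\Psi(t)\le\eta^2\qquad(t\ge0).
$$

On any probability space, the Neyman–Pearson lemma gives
$$
\min_{\mathbb E\phi\le\alpha}\mathbb E[L(1-\phi)]=\sup_{t\ge0}\{\mathbb E\min(L,t)-\alpha t\}.
$$
Applied under $P_0$, this shows that $\mathbb E\Psi(t)-\alpha t\le\beta^{\rm or}(\alpha)$ for all $t$. Applied on each permutation orbit, it shows that the randomized permutation test based on $L$ has Bayes type II error $\mathbb EZ$, where $Z=\sup_{t\ge0}\{\Psi(t)-\alpha t\}$.

If $\bar L>2$, then $Z\le\bar L\le2|\bar L-1|$. If $\bar L\le2$, the supremum may be restricted to $t\le2/\alpha$. Rounding $t$ up to the grid $t_i=2i/(n\alpha)$, $1\le i\le n$, then gives
$$
Z\le\beta^{\rm or}(\alpha)+\frac2n+\sum_{i=1}^n|\Psi(t_i)-\mathbb E\Psi(t_i)|.
$$
Take expectations and use (c). ∎

We now prove (3). Take any sequence of models. It suffices to show that every subsequence has a further subsequence along which (3) holds. Note that $\varepsilon\to0$, because
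$$
\gamma_{d+1}\ge\binom k{d+1}\Big/\binom N{d+1}\ge\Big(\frac{\varepsilon}{d+1}\Big)^{d+1}.
$$
By a diagonal argument, we may assume that $I(y)\to I_\infty(y)\in[0,\infty]$ for every integer $y\ge1$. Let $K=\sup_yI_\infty(y)$.

*Case 1: $K=\infty$.* Fix $\mu\ge2d$, and then $y$ with $I_\infty(y)>48\mu$. Lemma 4 applies for large $N$. In its binary model, reject when some $d+1$ ones lie in a common member of $\mathbb S$. A union bound and Chernoff's bound give
$$
R^{\rm mix}(F',G')\le\gamma_{d+1}(\mu y)^{d+1}+e^{-\mu/8}.
$$
Letting $N\to\infty$ and then $\mu\to\infty$ shows that $R^{\rm perm}\to0$. Hence $\beta^{\rm perm}(\alpha)\to0$, and (3) holds.

*Case 2: $K<\infty$.* We separate the data into a few outliers and a remainder whose unordered values are uninformative.

*Step 1: The censoring level.* Choose integers $y=y_N\to\infty$ so slowly that, with $\delta=y^{-2}$,
$$
I(y)\to K,\qquad I(2y^2)\to K,\qquad\varepsilon/\delta\to0,\qquad\gamma_{d+1}\delta^{-(d+1)}\to0.
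$$
Then $\Delta=I(2y^2)-I(y)\to0$. The integrand defining $\Delta$ is nonnegative. On $\{|z|\le1/(2y)\}$ it is at least $\frac12\min(z^2/\delta,|z|)$. So
$$
N\,\mathbb E_M\big[\min(z^2/\delta,|z|);\ |z|\le1/(2y)\big]\le2\Delta .
$$
Also $NM(z>1/(2y))\le2yI(2y^2)$. For large $N$ we have $z\ge-2\varepsilon\ge-\delta$ and $\delta\le1/(2y)$. With $B=\{z>\delta\}$, it follows that
$$
N\,\mathbb E_M[z^2;z\le\delta]\le2\delta\Delta\to0,\qquad\delta NM(B)\le2\Delta+\frac{2I(2y^2)}y\to0. \tag{13}
$$

*Step 2: A test based on the outliers.* Let $T=\{v:X_v\in B\}$. Let $\phi_1$ reject when $|T|\le1/\delta$ and some $d+1$ elements of $T$ lie in a common member of $\mathbb S$. Then
$$
\bar\phi_1\le\gamma_{d+1}\delta^{-(d+1)}\to0.
$$
Under $P_S$, the mean of $|T|$ is $NM(B)=o(1/\delta)$, and $J=|T\cap S|$ has law ${\rm Bin}(k,\lambda)$. Outside an event of probability $o(1)$, uniformly in $S$, the test $\phi_1$ therefore rejects whenever $J>d$.

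If $\lambda\to1$ along a subsequence, then $\mathbb P(J>d)\ge\lambda^{d+1}\to1$ along it, and we are done. So assume that $\lambda\le\lambda_0<1$.

*Step 3: A test based on the remainder.* Let $\beta_1$ be the oracle's type II error at level $\alpha$ in the model $(F,G_1)$. Since $G\ge(1-\lambda)G_1$, in the original model we have
$$
\beta^{\rm or}(\alpha)\ge(1-\lambda)^k\beta_1. \tag{14}
$$

We claim that the oracle's error in the censored model $(F_2,G_1)$ is at most $\beta_1+o(1)$. This is clear if $b=0$. Otherwise, consider the kernel that keeps $x$ with probability $(1-b)\frac{dF_1}{dF_2}(x)$ and otherwise replaces it by a draw from $F(\cdot\mid B)$. It maps $F_2$ exactly to $F$. By (5), it replaces any given point with probability at most
$$
\frac b{1-b}\,\frac{dG_1}{dF_1}(x)\le\frac{b(1+2\delta/\varepsilon)}{1-\lambda_0}.
$$
The probability that it replaces one of the $k$ anomalous observations is thus at most $(\varepsilon+2\delta)Nb/(1-\lambda_0)$. This tends to zero by (13), since $b\le M(B)$. Applying the kernel and then an optimal test for $(F,G_1)$ proves the claim.

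By convexity, $\chi^2(G_1\|F_2)\le\chi$. By (6) and (13), $N\varepsilon^2\chi\to0$. Lemma 5, with $n\to\infty$ slowly, now provides a permutation test $\phi_2$ of level $\alpha$ for the censored data, with type II error at most $\beta_1+o(1)$ for every $S\in\mathbb S$.

*Step 4: Combining the tests.* Reject if either $\phi_1$ or $\phi_2$ does. By (a), this is a permutation test of level $\alpha+o(1)$. For $v\in S$, the censored value has law $G_1$ whether or not $X_v\in B$. So under $P_S$ the censored data are independent of $J$. Using (b),
$$
\beta^{\rm perm}(\alpha)\le\mathbb P(J\le d)\,\beta_1+o(1).
$$

Write $h=h_{k,d}$, $u=(1-\lambda)^k$ and $s=\beta_1/(1-\alpha)\in[0,1]$. The function $h$ is nondecreasing, while
$$
\frac{h(u)}u=\sum_{j\le d}\binom kj\Big(\frac\lambda{1-\lambda}\Big)^j
$$
is nonincreasing in $u$. Together with (14), this gives
$$
s\,h(u)\le h(su)\le h\Big(\frac{\beta^{\rm or}(\alpha)}{1-\alpha}\Big),
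$$
which proves (3).

Finally, if $r_d\to1$, then (1) and (2) with $j=d$ give the reverse inequality in the outlier model, uniformly in $\lambda$. The formula for the largest loss follows because $h(u)-u=\mathbb P(1\le{\rm Bin}(k,\lambda)\le d)$. ∎

### 6.5 Proof of Proposition 2

Note that $\gamma_j\le1/2$ implies $m\le j$, and that $m\le j$ is automatic when $j>k$.

*VC classes.* The complements of the members of $\mathbb S$ have uniform measure at least $1/2$, and they form a class of VC dimension at most $\nu$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), $j=\lceil C\nu\rceil$ independent uniform points meet all of them with probability at least $1/2$. For $j\le k$, a uniform $j$-subset can be coupled to contain these points. Hence $\gamma_j\le1/2$.

*Submatrices.* Choose the submatrix uniformly and sample $j$ of its entries. With probability at least $1-j^2/a$ they lie in distinct rows and columns, and they are then uniform among all such configurations in the array. The same holds for a sample from the whole array. So $r_j\ge1-j^2/a$.

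*Connected sets, lower bound.* We may assume $k\ge2n$. Take $\lfloor k/n\rfloor-1$ uniformly chosen rows together with the first column, and enlarge this to a connected set of size $k$. Fewer than $2n$ of its sites lie outside the chosen rows.

With probability at least $1-3j^2n/k$, a sample of $j$ of its sites falls in $j$ distinct chosen rows. It is then uniform among the configurations in the grid with distinct rows. A sample from the whole grid has distinct rows with probability at least $1-j^2/n\ge1-j^2n/k$. Thus $r_j\ge1-3j^2n/k$, and $m\ge\sqrt{k/(6n)}$.

*Connected sets, upper bound.* Let $s=\lfloor n^2/(32(k+n))\rfloor$. If $s=0$, then $m\le n^2\le32^2(1+k/n)^2$.

Otherwise, cut the grid into $t^2$ cells of side at most $s$, where $t=\lceil n/s\rceil\le C(1+k/n)$. A connected set of size $k$ is traversed by a walk with at most $2k$ vertices, and any $s$ consecutive vertices meet at most four cells. The cells meeting the set therefore contain at most $4(2k/s+1)s^2\le N/2$ sites. There are at most $2^{t^2}$ unions of cells, so $\gamma_j\le2^{t^2-j}$. Hence $m\le t^2+1$. ∎
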